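\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\textrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{A Short Proof of the Regret Bound for Personalized Course Sequence Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system that learns which course sequence suits which student must limit the GPA lost while it learns. Xu, Xing and van der Schaar bounded this loss for an algorithm that combines forced exploration with adaptive clustering. This paper gives a short, self-contained proof of their bound. First, we observe that when a policy is selected greedily for the last time, the rewards it has already collected are on average at least as high as the estimate of the best policy. Second, we control this single estimate by a variance calculation. The proof needs no Chernoff-Hoeffding bound, no union bound and no division of policies into suboptimal and near-optimal ones. It gives smaller constants and shows that the logarithm in the exploration rule can be dropped.
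\end{abstract}

\section{Introduction}
Recommending a course sequence of unknown effectiveness may lower a student's grades, so it is important to know the total cost of learning. Xu, Xing and van der Schaar \cite{xxs} proposed an algorithm that selects one of $Z$ recommendation policies for each student while refining a partition of the students into clusters. Their main guarantee \cite[Proposition 5]{xxs}, in notation recalled in Section III, is
\begin{align}\label{target}
&\Reg(I)\le \sum_{l}\Big[S_l(I)Z2^{2\alpha l}\ln I\nonumber\\
&\quad+Y_l(I)\Big(Z\sum_{i=1}^\infty i^{-2}+A(2W^{\alpha/2}+2)2^{(p-\alpha)l}\Big)\Big].
\end{align}
The usual route to such a bound is to show that each greedy selection is likely to be a good one. This requires three pieces of work:
\begin{itemize}
\item \textbf{Classification} In each cluster, a threshold separates the suboptimal policies from the near-optimal ones, and the two kinds are treated by different arguments.
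\item \textbf{Concentration} The estimates of all $Z$ policies must be accurate simultaneously. This calls for exponential tail bounds that are valid for random sample sizes.
\item \textbf{Summation} The failure probabilities are added over policies and students, and exploration is tuned so that the sum converges.
\end{itemize}

We avoid all three by never asking whether an individual selection is good. Regret is defined through realized rewards, and an estimate times its counter \emph{is} a total of realized rewards. Hence the last greedy selection of a policy certifies everything that the policy has earned before. Overestimating a poor policy is harmless, because the high grades behind that estimate were actually obtained. Only the estimate of the best policy has to be controlled.

We obtain the following results:
\begin{itemize}
\item We prove \eqref{target}, with smaller constants, for all context sequences and all values of the parameters.
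\item The sum printed in \cite{xxs} starts at $l=1$ and so leaves out the initial cluster. We prove that form too, once the initial cluster has split and provided that $\alpha\le W+p$. Neither condition can be omitted.
\item We deduce the rate $I^{\frac{2\alpha+W}{3\alpha+W}}\ln I$ of \cite[Corollary 1]{xxs} without assuming uniform contexts. The constant printed there is not valid for every $A$, and we give one that is.
\end{itemize}

Section II discusses earlier work. Section III describes the model and the algorithm and gives the analysis; the whole proof of \eqref{target} is in Section III-C. Section IV contains counter-examples that explain how the statements of \cite{xxs} have to be read. Section V concludes.

\section{Related Work}
Adaptive partitions for contextual bandits were studied in \cite{slivkins14}, and were combined with deterministic control functions in \cite{tekin} \cite{video}. The proof of \eqref{target} in \cite{xxs} is an outline that separates the regret of exploration, of suboptimal selections and of near-optimal selections. This scheme is carried out at length, for a related algorithm, in \cite{video}. The shortest alternative that we know is the textbook clean-event argument \cite[Ch.~1]{book}. It makes the classification implicit, but still applies Hoeffding's inequality to every arm and takes a union bound. In contrast, our proof follows one estimate per cluster and uses only second moments.

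Greedy selection with forced sampling goes back to Robbins \cite{robbins}. Without contexts, almost sure asymptotics under weak moment assumptions are given in \cite{cowan}, and finite-time bounds based on concentration for every arm are given in \cite{qi}. Closest to our argument are the analyses of the greedy algorithm in \cite{bayati} \cite{jedor}, which rest on the event that the sample mean of a good arm never drops below a threshold; see also the use of score minima in \cite{zhou}. We borrow from them the idea of following the lowest value of one estimate. However, the bounds in \cite{bayati} \cite{jedor} still separate near-optimal arms from the others and use subgaussian tails.

Two other ingredients are classical. Examining the last selection of an arm is standard for confidence-bound algorithms \cite[Ch.~1]{book}, where it bounds the gap of the arm. Here it bounds the realized reward directly, an accounting similar in spirit to Weber's proof of the Gittins index theorem \cite{weber}. Lemma 1 is a case of the H\'ajek-R\'enyi inequality \cite{hr} in the martingale form of Chow \cite{chow}, and we include its proof.

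\section{Regret of Online Policy Personalization}

\subsection{Problem Formulation}
Students $i=1,\dots,I$ arrive with contexts $\theta_i\in\Theta=[0,1]^W$. The contexts are arbitrary and fixed in advance; exogenous random contexts are covered by conditioning on them. Student $i$ receives a policy $\sigma(i)$ from a set of $Z$ policies and obtains a normalized GPA $r_i\in[0,1]$. Given the past and $\sigma(i)=z$, the mean of $r_i$ is $\mu_z(\theta_i)$. Thus the \emph{noise} $r_i-\mu_{\sigma(i)}(\theta_i)$ has conditional mean $0$ and conditional variance at most $1/4$. The regret is
\begin{align*}
\Reg(I)=\E\sum_{i=1}^I\Big(\max_z\mu_z(\theta_i)-r_i\Big).
\end{align*}
It vanishes if $Z=1$, so we take $Z\ge2$.

\begin{assumption}
(Student Similarity \cite{xxs}). For some $\alpha>0$, every policy $z$ satisfies $|\mu_z(\theta)-\mu_z(\theta')|\le\|\theta-\theta'\|_2^\alpha$ on $\Theta$.
\end{assumption}

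We write $D=W^{\alpha/2}$. Each $\mu_z$ then varies by at most $D2^{-\alpha l}$ on a cube of side $2^{-l}$.

\subsection{Policy Selection with Adaptive Clustering}
The algorithm of \cite{xxs} uses the control functions $\gamma(i,l)=2^{2\alpha l}\ln i$ and $\zeta(l)=A2^{pl}$, where $A>0$, and the following objects.
\begin{itemize}
\item \textbf{Clusters}. A level-$l$ cluster is a dyadic cube of side $2^{-l}$. The active clusters partition $\Theta$, and at first only the level-0 cluster $\Theta$ is active. A student is \emph{served} by the active cluster containing his/her context.
\item \textbf{Records}. The records of a cluster $\cC$ are the students so far whose contexts lie in $\cC$. Those who arrived before $\cC$ was activated are \emph{inherited}.
\item \textbf{Counters and Estimates}. A $z$-record is a record who received policy $z$. The number of $z$-records of $\cC$ is $M_\cC(z)$, and their average GPA is $\bar r_\cC(z)$.
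\end{itemize}
A level-$l$ cluster $\cC$ serves student $i$ in two steps.
\begin{itemize}
\item \textbf{Selection}. If $M_\cC(z)\le\gamma(i,l)$ for some $z$, the student \emph{explores} and receives any such policy. Otherwise the student \emph{exploits} and receives a policy maximizing $\bar r_\cC(z)$.\footnote{We follow the text of \cite{xxs}; the $\arg\min$ in its Algorithm 3 is a misprint.}
\item \textbf{Update}. The GPA is recorded. If $\cC$ now has at least $\zeta(l)$ records, it \emph{splits} into its $2^W$ subclusters of level $l+1$, which replace it.
\end{itemize}
Let $Y_l(I)$ be the number of level-$l$ clusters activated up to student $I$, and let $S_l(I)$ be the number of these that are still active. We call the clusters that are still active \emph{final}.

\textbf{Remark}: One could instead let each new cluster start without records. We call this the \emph{restart variant} and cover it by the same proof. For that variant $S_l(I)$ must be replaced by $Y_l(I)$, as Counter-Example 2 shows.

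\subsection{Regret Bound}
Splitting depends only on the contexts. Hence the clusters, their records and the students they serve are deterministic. We need one probabilistic fact.

\begin{lemma}
Fix a cluster $\cC$, a policy $a$ and $\delta>0$. Let $X_m$ be the total noise of the first $m$ $a$-records of $\cC$ (of all of them, if there are fewer than $m$). Then $\eta=\sup_{m\ge\delta^{-2}}|X_m|/m$ satisfies $\E\eta\le\sqrt2\,\delta$.
\end{lemma}
\begin{proof}
Whether student $j$ is the $m$-th $a$-record is known before $r_j$ is revealed, so $X_m$ is a martingale whose increments have conditional variance at most $1/4$. With $c_m=\max\{m,\delta^{-2}\}^{-2}$, which is non-increasing, it follows that
\begin{align*}
U_m=c_mX_m^2+\tfrac14\textstyle\sum_{k>m}c_k
\end{align*}
is a nonnegative supermartingale. Such a process ever exceeds $x^2$ with probability at most $U_0/x^2$ \cite{ville}. Here $U_0\le\frac14\int_0^\infty\max\{t,\delta^{-2}\}^{-2}dt=\delta^2/2$. Since $\eta^2\le\sup_mU_m$, we get $\E\eta\le\int_0^\infty\min\{1,\delta^2/(2x^2)\}\,dx=\sqrt2\,\delta$.
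\end{proof}

\begin{proposition}
For every context sequence and every $I$,
\begin{align}\label{main}
\Reg(I)\le\sum_{l\ge0}\Big[&S_l(I)Z2^{2\alpha l}\ln I\nonumber\\
&+Y_l(I)\big(Z+A(D+2)2^{(p-\alpha)l}\big)\Big].
\end{align}
For the restart variant, the same holds with $Y_l(I)$ in place of $S_l(I)$.
\end{proposition}
\begin{proof}
Let $u_\cC$ be the maximum of $\mu_z(\theta)$ over all policies $z$ and all $\theta$ in the closure of $\cC$. Define the \emph{loss} of a student $j$ served by $\cC$ as $u_\cC-r_j$. Each loss is at most 1, and the regret is at most the expected total loss.

For each cluster $\cC$ and each policy $z$ that it uses, consider the \emph{last} student $i\le I$ whom $\cC$ serves with $z$. These last students lose at most $Z\sum_lY_l(I)$ in total. Let $B(\cC,z)$ be the set of earlier students whom $\cC$ served with $z$. Let $l$ be the level of $\cC$, put $\delta=2^{-\alpha l}$, and read all counters and estimates at the arrival of $i$.

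Case 1: student $i$ explores. Then $M_\cC(z)\le\gamma(I,l)$, so each $j\in B(\cC,z)$ is among the first $\gamma(I,l)$ $z$-records of $\cC$. The final cluster containing $\theta_j$ lies inside $\cC$ and has some level $l'\ge l$, so $j$ is also among its first $\gamma(I,l')$ $z$-records. Hence all the sets in this case together contain at most $\sum_lS_l(I)Z\gamma(I,l)$ students. In the restart variant, simply use $|B(\cC,z)|\le\gamma(I,l)$.

Case 2: student $i$ exploits. All counters are then positive, so $i\ge Z+1\ge3$, and all counters exceed $\gamma(i,l)>\delta^{-2}$. Fix a policy $a$ attaining $u_\cC$, so that $\mu_a\ge u_\cC-D\delta$ on $\cC$, and take $\eta$ from Lemma 1. The greedy rule gives
\begin{align*}
\bar r_\cC(z)\ge\bar r_\cC(a)\ge u_\cC-D\delta-\eta .
\end{align*}
In other words, the sum of $u_\cC-r_j$ over all $z$-records is at most $M_\cC(z)(D\delta+\eta)$. The inherited $z$-records contribute at least $-N_z$ to this sum, where $N_z$ is their total noise. The others form $B(\cC,z)$. Therefore
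\begin{align}\label{key}
\sum_{j\in B(\cC,z)}(u_\cC-r_j)\le M_\cC(z)(D\delta+\eta)+N_z .
\end{align}

It remains to add \eqref{key} over the policies in Case 2. Let $n$ be the deterministic number of records found by the last student whom $\cC$ serves. The total is at most $n(D\delta+\eta)+\sum_z|N_z|$. We may assume $Z\delta^{-2}\le n<\zeta(l)$: for smaller $n$ nobody exploits in $\cC$, and for larger $n$ the cluster serves only one student, so every $B(\cC,z)$ is empty. Orthogonality of martingale differences gives $\sum_z\E N_z^2\le n/4$, and then by Cauchy-Schwarz $\E\sum_z|N_z|\le\sqrt{Zn}/2\le n\delta/2$. By Lemma 1 and $\sqrt2+\frac12<2$, the expected loss of $\cC$ in Case 2 is at most
\begin{align}\label{cluster}
(D+2)\,2^{-\alpha l}\min\{n,\zeta(l)\}.
\end{align}
Summing over the activated clusters proves \eqref{main}.
\end{proof}

Inequality \eqref{key} holds on every sample path, however poor the policy $z$ may be. This is why no classification and no failure probability appears. In the restart variant $N_z=0$, and the Cauchy-Schwarz step disappears as well.

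\begin{corollary}
The bound \eqref{target} holds with the sum over all levels $l\ge0$. If $\Theta$ has split and $\alpha\le W+p$, it also holds with the sum over $l\ge1$, as printed in \cite{xxs}.
\end{corollary}
\begin{proof}
Each term of \eqref{main} is at most the corresponding term of \eqref{target}. For the second claim, charge 1 to each of the $\lceil A\rceil$ students served by $\Theta$, and treat the other clusters as above. Since $Y_1(I)=2^W$, the level-1 term of \eqref{target} exceeds that of \eqref{main} by $2^W\big(Z(\frac{\pi^2}{6}-1)+AD2^{p-\alpha}\big)\ge1+A$, which covers this charge.
\end{proof}

For $p\ge0$, the condition $\alpha\le W+p$ can fail only if $\alpha>1$. In that case Assumption 1 forces the expected GPAs to be independent of the context.

\textbf{Remark}: Case 2 uses the logarithm only through $\ln i\ge1$. With the smaller control function $\gamma(i,l)=2^{2\alpha l}$, the same proof gives \eqref{main} with 1 in place of $\ln I$. It also applies unchanged to unbounded nonnegative rewards with means in $[0,1]$ and conditional variances at most $1/4$.

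\subsection{Implications for the Learning Rate}
Put $\rho=\frac{2\alpha+W}{3\alpha+W}$ and $b=2^{2\alpha+W}$. For uniformly distributed contexts, \cite[Corollary 1]{xxs} states that
\begin{align}\label{printed}
\Reg(I)<I^\rho\big[Z(\ln I+\tfrac{\pi^2}{6})+(D+2)b\big],
\end{align}
without specifying $p$ or $A$. The exponent corresponds to $p=3\alpha$. We obtain this rate for all contexts and all $A$.

\begin{corollary}
Let $p=3\alpha$ and $\kappa=2+(1-2^{-\alpha})^{-1}$. For every context sequence,
\begin{align}\label{rate}
\Reg(I)\le{}&Z(\ln I+1)(1+\kappa bA^{-\rho}I^\rho)\nonumber\\
&+(D+2)\kappa A^{1-\rho}I^\rho .
\end{align}
In particular, if $A^\rho>\kappa b$, then \eqref{printed} holds for all large $I$. For the restart variant, \eqref{rate} holds with $\kappa=2^{1-\rho}/\rho$, and the choice $A^{1-\rho}=b/\kappa$ gives \eqref{printed} for every $I$.
\end{corollary}
\begin{proof}
Let $f_l$ be the total number of records of the activated level-$l$ clusters, counting at most $\zeta(l)$ for each, and let $F=\sum_lf_l2^{-\alpha l}$. A cluster that splits contributes $\zeta(l)$, so $Y_{l+1}(I)\le2^Wf_l/\zeta(l)$ and $\sum_lY_l(I)2^{2\alpha l}\le1+bF/A$. The proof of Proposition 1, with \eqref{cluster}, thus gives
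\begin{align*}
\Reg(I)\le Z(\ln I+1)(1+bF/A)+(D+2)F .
\end{align*}
We show that $F\le\kappa A^{1-\rho}I^\rho$. With $q=W+3\alpha$ we have $f_l\le\min\{A2^{ql},I\}$. Define $x$ by $A2^{qx}=I$, so that $Ab^x=I2^{-\alpha x}=A^{1-\rho}I^\rho$. Then
\begin{align*}
F\le\sum_{l<x}Ab^l+\sum_{l\ge x}I2^{-\alpha l}\le\kappa A^{1-\rho}I^\rho .
\end{align*}

In the restart variant each student is a record of only one cluster, so $f_0+\dots+f_l\le\min\{2A2^{ql},I\}$. Hence $2^{-\alpha l}\le(2A/y)^{1-\rho}$ for $0<y\le f_0+\dots+f_l$, and
\begin{align*}
F\le\int_0^I(2A/y)^{1-\rho}dy=(2A)^{1-\rho}I^\rho/\rho .
\end{align*}
Finally, let $s=1/(1-\rho)=3+W/\alpha$ and $A=(b/\kappa)^s$. The last term of \eqref{rate} becomes $(D+2)bI^\rho$. Since $\kappa^s=2(1-1/s)^{-s}<7$ and $b^{s-2}>2^5$, we have $\kappa bA^{-\rho}=\kappa^sb^{2-s}<1/4$. Now \eqref{printed} follows from $1+I^\rho/4\le I^\rho$ for $I\ge2$, and it is trivial for $I=1$.
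\end{proof}

With inherited records, we claim the particular constant in \eqref{printed} only for large $I$. The bound \eqref{rate} holds for every $I$.

\section{Counter-Examples}
The examples in this section are not used in the proofs. They show why the range of summation, the treatment of records and the value of $A$ have to be specified.

\subsection{The initial cluster}
Before $\Theta$ splits, the sum over $l\ge1$ in \eqref{target} is zero, while exploration already causes regret. The second condition in Corollary 1 cannot be omitted either.

\textbf{\textit{Counter-Example 1}}: Let $W=p=1$, $Z=2$, $A=8^\alpha$ and $I=A+1$, where $\alpha$ is a large integer. Policy 1 pays 1 with probability $\epsilon=1/(2\ln I+2)$ and 0 otherwise. Policy 2 always pays $\epsilon/2$. With probability at least $1/2$, the first $\lfloor\ln I\rfloor+1$ rewards of policy 1 are all 0, and then $\Theta$ uses it no further. Thus $\Reg(I)\ge(A-\ln I-1)\epsilon/4$, which has order $I/\ln I$. The terms of \eqref{target} with $l\ge1$ total only $O(I^{2/3}\ln I)$.

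\subsection{Restarted counters}
If records are discarded at each split, exploration can no longer be charged to the final clusters alone.

\textbf{\textit{Counter-Example 2}}: In the restart variant, let $W=\alpha=1$, $p=2$, $Z=10$ and $A=30L$, where $L$ is a large integer. One policy always pays 1 and the others pay 0. Let the contexts fill levels $0,\dots,L$ in turn, stopping each level-$L$ cluster one student before it splits. Then $\ln I\sim L\ln8$. A cluster of level $l\in\{L-1,L\}$ serves more than $Z(4^l\ln I+1)$ students, so one of them, say $i$, exploits. By then the cluster has used every policy more than $4^l\ln i$ times, and $\ln i\sim\ln I$. Hence
\begin{align*}
\Reg(I)\ge(9-o(1))(8^L+8^{L-1})\ln I .
\end{align*}
The right side of \eqref{target} is $(10+o(1))8^L\ln I$, which is smaller because $81/8>10$.

\subsection{The splitting threshold}
The constant in \eqref{printed} requires a suitable value of $A$.

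\textbf{\textit{Counter-Example 3}}: Let $W=\alpha=A=1$, $p=3$ and $I=2\cdot16^{L-1}$. Two policies pay 1 and 0, and the contexts are independent and uniform. By Chebyshev's inequality, the following holds in either variant with probability tending to 1 as $L\to\infty$. Each level-$(L-1)$ interval receives more than $\sum_{l<L}8^l$ of the first $3I/4$ students, and so has split by then. Each level-$L$ cluster receives fewer than $8^L$ students in all, and so never splits, but receives at least $8^{L-2}$ of the last $I/4$. These cannot all explore, so the cluster has more than $4^L\ln(3I/4)$ records with GPA 0. Thus $\Reg(I)\ge(1-o(1))8^L\ln I$, which exceeds $4I^{3/4}\ln I$ for large $L$. The right side of \eqref{printed} is $(2+o(1))I^{3/4}\ln I$.

\section{Conclusion}
We proved the regret bound of Xu, Xing and van der Schaar by examining the last use of each policy in each cluster. If that use is an exploration, the policy was used rarely. If it is an exploitation, the grades already obtained under the policy are on average no lower than the estimate of the best policy. A variance bound for that estimate and for the inherited noise completes the proof. The same argument improves the constants and permits less exploration.

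\end{document}
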